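\documentclass[letterpaper,12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\hmu}{\hat{\mu}}
\newcommand{\dist}{\operatorname{dist}}

\title[Log-linear models with nearly rational MLE]{Log-linear models with nearly rational maximum likelihood estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Coons and Sullivant proved that a two-way quasi-independence model has a rational maximum likelihood estimator (MLE) exactly when its graph is doubly chordal bipartite. We show that for any other graph, every piecewise rational estimator misses the MLE by a factor of order at least $\sqrt N$ on some tables of sample size $N$, and that this exponent is sharp. More generally, we give a polyhedral condition that is necessary and sufficient for the MLE of an arbitrary log-linear model to lie within a bounded factor of a rational function. When it holds, we give such a function explicitly as a product over faces, extending the clique formula of Coons and Sullivant. We also determine, up to a constant factor, the number of arithmetic operations needed to approximate the MLE of each $k$-way quasi-independence model.
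\end{abstract}

\maketitle

\section{Introduction}\label{sec:Intro}

A rational maximum likelihood estimator is always a product of powers of linear forms, by work of Huh \cite{huh} and of Duarte, Marigliano and Sturmfels \cite{dms}. Coons and Sullivant \cite{cs} found all two-way quasi-independence models that have one, and expressed it through the cliques of a bipartite graph. Their theorem leaves open whether the other models fail by a little or by a lot. For instance, it does not exclude a rational formula that is within one percent of the MLE in every cell of every table. In this paper we decide when such a formula exists, for all log-linear models (Theorems \ref{thm:Intro} and \ref{thm:Formula}).

The theorem of \cite{cs} has been developed in several ways. Coons, Harrington and Paul \cite{chp} wrote its models as iterated toric fiber products and gave a necessary condition for rationality in $k$-way tables. Am\'endola, Oldekop and Wiesmann \cite{aow} proved the conjecture of \cite{cs} that the maximum likelihood degree is monotone on faces. Weighted independence models are treated in \cite{chko}, and three-dimensional polytopes in \cite{dllprw}. These papers concern the algebraic degree of the MLE. That degree does not answer our question: some irrational MLEs can be approximated uniformly by rational functions, and others cannot. Closest to our method is the tropical likelihood estimation of Agostini et al.\ \cite{abf} and of Boniface, Devriendt and Ho\c{s}ten \cite{bdh}, who study the orders of the complex critical points when the data depend on a small parameter. We borrow this device, but follow only the positive critical point.

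\begin{defn}
Let $A\subset\Z^r$ be a finite nonempty set lying on an affine hyperplane that misses the origin. Let $V=\R A$ be its linear span and $V^*$ the dual space. Given weights $c\in\R^A_{>0}$, put
\[
\Ccal_{A,c}=\{(c_ae^{-w(a)})_{a\in A}\mid w\in V^*\}.
\]
The \emph{log-linear model} $\Mcal_{A,c}$ consists of the points of $\Ccal_{A,c}$ with coordinate sum one. For $S\subset[n_1]\times\dots\times[n_k]$, the \emph{$k$-way quasi-independence model} $\Mcal_S$ has unit weights, and its configuration $A(S)$ consists of the $0/1$ vectors $(\mathbf e_{i_1},\dots,\mathbf e_{i_k})$ with $(i_1,\dots,i_k)\in S$.
\end{defn}

A table $u\in\R^A_{\geq0}$ is \emph{admissible} if its MLE $\hat p(u)$ exists. We work with the vector of fitted values $\hmu(u)=u_+\hat p(u)$, where $u_+$ is the sum of the entries of $u$. Errors are measured by
\[
\dist(x,y)=\max_{a\in A}|\log(x_a/y_a)|,
\]
which we take to be infinite unless $x$ and $y$ are positive. On $\Ccal_{A,c}$ this is a norm of the error in the log-linear parameters.

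\begin{defn}
A \emph{face} of $A$ is a set $A\cap\ker\ell$, where $\ell\in V^*$ is nonnegative on $A$. Both $\emptyset$ and $A$ are faces. A \emph{cap} of $A$ is a set $\{a\in A\mid w(a)\leq s\}$ with $w\in V^*$ and $s\in\R$. We call $A$ \emph{sweepable} if every cap generates the same lattice as some face.
\end{defn}

There are finitely many caps, so this is a finite condition. It does not involve the weights. Our main result is the following.

\begin{thm}\label{thm:Intro}
For any log-linear model $\Mcal_{A,c}$, the following are equivalent.
\begin{enumerate}
\item $A$ is sweepable.
\item For each $\epsilon>0$ there is a rational map $R$, defined at every admissible $u$, with $R(u)\in\Ccal_{A,c}$ and $\dist(R(u),\hmu(u))\leq\epsilon$ for all such $u$.
\item For some rational map $R$, the error $\dist(R(u),\hmu(u))$ is bounded on $\R^A_{>0}$.
\item For some rational map $R$, this error is $o(\log u_+)$ on the positive integer tables at which $R$ is defined.
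\end{enumerate}
\end{thm}

Theorem \ref{thm:Formula} gives an explicit map satisfying (3).

For $S\subset[m]\times[n]$, let $G_S$ be the bipartite graph with edge set $S$. It is \emph{doubly chordal bipartite} if each cycle of length at least six has two or more chords. A map is \emph{piecewise rational} if its domain splits into finitely many semialgebraic sets, on each of which it is given by rational functions with nonvanishing denominators. For two-way tables there is no middle ground between an exact formula and a large error.

\begin{thm}\label{thm:TwoWay}
For a two-way quasi-independence model $\Mcal_S$, the following are equivalent.
\begin{enumerate}
\item $G_S$ is doubly chordal bipartite.
\item $\hmu$ is rational.
\item Some piecewise rational map is within a factor $o(\sqrt{u_+})$ of $\hmu(u)$ in every cell, on all admissible integer tables $u$.
\item $\hmu$ is Lipschitz on $\R^S_{>0}$ for the metric $\dist$.
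\end{enumerate}
If $o(\sqrt{u_+})$ is replaced by $O(\sqrt{u_+})$, then (3) holds for every $S$.
\end{thm}

The equivalence of (1) and (2) is \cite[Theorem 1.3]{cs}, from which we use the implication (1)$\Rightarrow$(2). For $k\geq3$ a middle ground does appear (Example \ref{ex:Octahedron}), and it is reflected in the cost of estimation. Let $T(N,\epsilon)$ be the least worst-case number of operations $+,-,\times,\div$ and sign tests needed to find $\hmu(u)$ to within distance $\epsilon$ for $u\in[1,N]^A$. Section \ref{sec:Cost} has the precise definition. We write $f\asymp g$ if $f/g$ lies between two positive constants. All constants in this paper may depend on the model.

\begin{thm}\label{thm:Cost}
Let $A$ consist of $0/1$ vectors, as it does for every $k$-way quasi-independence model. For $N\geq3$ and $0<\epsilon\leq1/3$,
\[
T(N,\epsilon)\asymp
\begin{cases}
1&\text{if $\hmu$ is rational,}\\
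\log\log(1/\epsilon)&\text{if $A$ is sweepable and $\hmu$ is not rational,}\\
\log\log(N/\epsilon)&\text{if $A$ is not sweepable.}
\end{cases}
\]
\end{thm}

The paper is organized as follows. Section \ref{sec:LogLin} contains estimates that hold in every log-linear model, and Section \ref{sec:Caps} develops the combinatorics of caps. In Section \ref{sec:Negative} we show that sweepability is necessary for rational approximation. We derive the face formula in Section \ref{sec:Formula}, and refine it to arbitrary accuracy in Section \ref{sec:Refine}, which completes the proof of Theorem \ref{thm:Intro}. Sections \ref{sec:TwoWay} and \ref{sec:Cost} prove Theorems \ref{thm:TwoWay} and \ref{thm:Cost}.

\section{Log-Linear Models and their Fitted Values}\label{sec:LogLin}

In this section we recall Birch's theorem and derive a tool for reading off the orders of magnitude of the fitted values.

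Let $d=\dim V$, and let $\mathbf 1\in V^*$ be the functional equal to $1$ on $A$. We regard $V^*$ as a subspace of $\R^A$, with the maximum norm $\|\cdot\|$. For $u\in\R^A$ and $C\subset A$, write $Au=\sum_au_aa$ and $u(C)=\sum_{a\in C}u_a$. For each face $F$ fix $\ell_F\in V^*$ that vanishes on $F$ and is positive on $A\setminus F$.

\begin{thm}[Birch's Theorem; see {\cite[Chapter 7]{sullivant}, \cite[Section 4.2]{fulton}}]\label{thm:Birch}
The map $\mu\mapsto A\mu$ is a real analytic isomorphism from $\Ccal_{A,c}$ onto the interior of the cone generated by $A$ in $V$. A table $u$ is admissible exactly when $Au$ lies in this interior, and then $\hmu(u)$ is the point of $\Ccal_{A,c}$ with $A\hmu(u)=Au$.
\end{thm}

Thus $u$ is admissible exactly when its support lies in no proper face. The map $\hmu$ is continuous, semialgebraic and homogeneous of degree one, and it depends only on $Au$. The admissible tables with entries in $\{0\}\cup[1,N]$ form a compact set. The maximum of $\exp\|\log\hmu\|$ on this set is a nondecreasing semialgebraic function of $N$, so it grows at most polynomially \cite[Section 2.6]{bcr}. Hence, for these tables and $N\geq2$,
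\begin{equation}\label{eqn:Poly}
\|\log\hmu(u)\|=O(\log N).
\end{equation}

For $\mu\in\R^A_{>0}$ and $f\in\R^A$, let $P_\mu f$ be the unique $\theta\in V^*$ with
\[
\sum_a\mu_a(f_a-\theta(a))\,a=0.
\]
This is a weighted least squares projection onto $V^*$, and it is rational in $(\mu,f)$. Part (2) of the next lemma is the known bound on such projections \cite{stewart,todd}. We include it because one argument gives both parts.

\begin{lemma}\label{lem:Circuit}
There is a constant $\kappa$, depending only on $A$, such that
\begin{enumerate}
\item $\dist(u,\hmu(u))\leq\kappa\dist(u,\mu)$ for all $u\in\R^A_{>0}$ and $\mu\in\Ccal_{A,c}$;
\item $\|P_\mu f\|\leq(\kappa+1)\|f\|$ for all $\mu\in\R^A_{>0}$ and $f\in\R^A$.
\end{enumerate}
\end{lemma}

\begin{proof}
A \emph{circuit} is a nonzero solution of $Ag=0$ with minimal support. There are finitely many up to scaling. Choose $\kappa$ so that $\sum_b|g_b|\leq\kappa|g_a|$ for each circuit $g$ and each $a$ in its support.

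Suppose that $f\in\R^A$, that $\theta\in V^*$, and that $f-\theta$ has the same sign pattern as some $z$ with $Az=0$. If $z_a\neq0$, there is a circuit $g$ with $g_a\neq0$ whose nonzero entries have the signs of the corresponding entries of $z$ \cite{rockafellar}. Then
\[
|g_a|\,|f_a-\theta(a)|\leq\sum_bg_b(f_b-\theta(b))=\sum_bg_bf_b\leq\kappa|g_a|\,\|f\|.
\]
So $\|f-\theta\|\leq\kappa\|f\|$. For (1), take $f=\log(u/\mu)$, $\theta=\log(\hmu(u)/\mu)$ and $z=u-\hmu(u)$. For (2), take $\theta=P_\mu f$ and $z_a=\mu_a(f_a-\theta(a))$.
\end{proof}

\begin{defn}
A basis $B\subset A$ of $V$ is \emph{greedy} for $w\in V^*$ if each $a\in A$ lies in the span of $\{b\in B\mid w(b)\leq w(a)\}$.
\end{defn}

\begin{lemma}\label{lem:Orders}
Let $B$ be greedy for $w$. Let $u(t)$ be nonnegative tables such that, as $t\to0^+$, we have $u_a(t)=O(t^{w(a)})$ for all $a\in A$ and $u_b(t)\asymp t^{w(b)}$ for all $b\in B$. Then $u(t)$ is admissible for small $t$, and $\hmu_a(u(t))\asymp t^{w(a)}$ for all $a\in A$.
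\end{lemma}

\begin{proof}
For each $a\notin B$, write $a=\sum_{b\in B}\lambda_{ab}b$. Add $\eta t^{w(a)}$ to the entry at $a$, and subtract $\eta\lambda_{ab}t^{w(a)}$ from the entry at each $b$. This preserves $Au(t)$. If $\lambda_{ab}\neq0$, then $t^{w(a)}\leq t^{w(b)}$. So for a small constant $\eta>0$, the new table is at bounded distance from the point $(c_at^{w(a)})_a$ of $\Ccal_{A,c}$. Now apply Lemma \ref{lem:Circuit}(1).
\end{proof}

\section{Caps and Greedy Bases}\label{sec:Caps}

We now split sweepability into a convexity condition and a lattice condition. Call $A$ \emph{weakly sweepable} if every cap has the same linear span as some face. A linear hyperplane of $V$ is \emph{cutting} if $A$ has points strictly on both sides of it.

Call $w\in V^*$ \emph{generic} if it is injective on $A$. By a small perturbation, every cap is a cap of a generic functional. For generic $w$, put $L_0=0$, let $b_j$ minimize $w$ on $A\setminus L_{j-1}$, and put
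\[
L_j=\R\{b_1,\dots,b_j\},\qquad F_j=A\cap L_j,\qquad s_j=w(b_j).
\]
Then $b_1,\dots,b_d$ is the greedy basis for $w$, and $s_1<\dots<s_d$. We have $F_0=\emptyset$ and $F_d=A$. A cap of $w$ that contains exactly $j$ of the basis vectors contains $b_1,\dots,b_j$ and spans $L_j$. We use this notation whenever $w$ is generic.

For a face $G\neq A$, a functional $w\in V^*$ and $s\in\R$, define the polyhedron
\[
Q(G,w,s)=\{q\in V^*\mid q=w\text{ on }G,\ q\geq s\text{ on }A\setminus G\}.
\]
It contains $w+M\ell_G$ for large $M$, and it contains no line. So it has a vertex. Its recession cone $K_G$ consists of the functionals that vanish on $G$ and are nonnegative on $A$. We say that the triple $(G,w,s)$ is \emph{full} if $\{a\in G\mid w(a)\leq s\}$ spans $\R G$.

\begin{lemma}\label{lem:OneVertex}
Suppose that no cap spans a cutting hyperplane, and let $(G,w,s)$ be full. Then $Q(G,w,s)$ has a single vertex $q=q(G,w,s)$, and $Q(G,w,s)=q+K_G$. In particular, $q$ is the smallest element of $Q(G,w,s)$ as a function on $A$.
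\end{lemma}

\begin{proof}
The vertices and bounded edges of a polyhedron form a connected graph, so it suffices to rule out a bounded edge. Suppose that there is one, with direction $\ell$, and let $q'$ be a point in its relative interior. Let $E=\{a\notin G\mid q'(a)=s\}$. The constraints that are tight at $q'$ cut out the line through the edge, so $G\cup E$ spans $\ker\ell$. By fullness, so does the cap
\[
\{a\in A\mid q'(a)\leq s\}=E\cup\{a\in G\mid w(a)\leq s\}.
\]
The edge is bounded, so neither $\ell$ nor $-\ell$ lies in $K_G$. Thus $\ker\ell$ is cutting, a contradiction.
\end{proof}

\begin{prop}\label{prop:Caps}\
\begin{enumerate}
\item $A$ is weakly sweepable if and only if no cap spans a cutting hyperplane. In this case each $F_j$ is a face, for every generic $w$.
\item $A$ is sweepable if and only if it is weakly sweepable and the greedy basis of every generic $w$ is a basis of the lattice $\Z A$. In this case $\Z F_j=\Z F_{j-1}+\Z b_j$.
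\end{enumerate}
\end{prop}

\begin{proof}
(1) A hyperplane spanned by a face $F$ equals $\ker\ell_F$, so it is not cutting. Conversely, suppose that no cap spans a cutting hyperplane, and let $w$ be generic. We show by induction that each $F_j$ is a face, which implies weak sweepability.

Assume that $F_{j-1}$ is a face, and let $q$ be the vertex of $Q=Q(F_{j-1},w,s_j)$. Since $w\in Q$, we have $s_j\leq q(b_j)\leq w(b_j)=s_j$. Hence $w-q$ vanishes on $L_j$. The only inequality of $Q$ that is tight at $w$ is the one for $b_j$. So $w+\ell\in Q$ for every small $\ell$ vanishing on $L_j$, and therefore $w-q+\ell\geq0$ on $A$ for all such $\ell$. It follows that $w-q>0$ on $A\setminus L_j$. Thus $F_j$ is a face.

(2) If $A$ is sweepable, it is weakly sweepable, and the caps $\{w<s_j\}$ and $\{w\leq s_j\}$ generate $\Z F_{j-1}$ and $\Z F_j$. They differ only by $b_j$, so $\Z F_j=\Z F_{j-1}+\Z b_j$. By induction, $b_1,\dots,b_d$ generate $\Z A$. Conversely, under the stated conditions a cap of $w$ that spans $L_j$ contains the basis $b_1,\dots,b_j$ of $\Z A\cap L_j$. It therefore generates the same lattice as the face $F_j$.
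\end{proof}

\begin{ex}\label{ex:Smooth}
The set of lattice points of a smooth lattice polytope, placed at height one, is sweepable. Given a generic $w$, choose affine lattice coordinates in which the minimizing vertex is $0$ and its primitive edge vectors are the $\mathbf e_i$. A nonempty cap contains $0$, and along with any point it contains $\mathbf e_i$ for each $i$ in the support of that point. So it generates the lattice of a coordinate face.
\end{ex}

\begin{ex}\label{ex:Hypersimplex}
Let $A$ consist of the vectors in $\{0,1\}^k$ with exactly $h$ ones. This is the quasi-independence model for choosing $h$ items out of $k$. Take a generic $w$ with coefficients $w_1<\dots<w_k$, and a cap with at least two points. It contains $x=\mathbf e_1+\dots+\mathbf e_h$. Let $i$ be the least index omitted by some member of the cap, and $j$ the greatest index used by some member. The cap contains $x-\mathbf e_\alpha+\mathbf e_{h+1}$ for $i\leq\alpha\leq h$, and $x-\mathbf e_h+\mathbf e_\beta$ for $h<\beta\leq j$. So it generates the lattice of the face on which the coordinates before $i$ are one and those after $j$ are zero. Hence $A$ is sweepable.
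\end{ex}

\section{Log-Linear Models with No Rational Approximation}\label{sec:Negative}

In this section we prove that (4) implies (1) in Theorem \ref{thm:Intro}. For $x\in\R^A_{>0}$ and $v\in\Z^A$, let $xt^v$ denote the table $(x_at^{v_a})_a$. As $t\to0^+$, a nonzero rational function of $xt^v$ has integer order in $t$, and this order is the same for almost all $x$. We show that the MLE violates one of these two properties. Relations such as $\hmu\asymp t^w$ are meant coordinatewise, with $x$ fixed.

\begin{prop}\label{prop:TwoOrders}
Suppose that $A$ is not weakly sweepable. Then there are $v\in\Z^A$, distinct $w',w''\in V^*$ and nonempty open cones $X',X''\subset\R^A_{>0}$ such that $\hmu(xt^v)\asymp t^{w'}$ for $x\in X'$ and $\hmu(xt^v)\asymp t^{w''}$ for $x\in X''$.
\end{prop}

\begin{proof}
By Proposition \ref{prop:Caps}, there is a generic $w$ for which $L_{d-1}=\ker\ell$ is cutting. The functionals that order $A$ in the same way form an open cone, so we may take $w$ to be integral on $A$. Put $v_a=\min(w(a),s_d)$.

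Consider the functionals $w+\tau\ell$ that are at least $s_d$ on $A\setminus L_{d-1}$. They form a bounded segment, since $\ell$ takes both signs. The segment has positive length, since $w$ attains $s_d$ only at $b_d$. Let $w'$ and $w''$ be its endpoints.

There is a point $b'\in A\setminus L_{d-1}$ with $w'(b')=s_d$. The basis $B'=\{b_1,\dots,b_{d-1},b'\}$ is greedy for $w'$, and $v=w'$ on $B'$. Moreover, each $a\in A$ is a combination of those $b\in B'$ with $v_b\leq v_a$. Let $X'$ be defined by $x_a<\eta x_b$ for all $a\notin B'$ and $b\in B'$. If $\eta>0$ is small, then expanding in $B'$ gives
\[
A(xt^v)=\sum_{b\in B'}y_b(t)\,b\quad\text{with}\quad y_b(t)\asymp t^{w'(b)}
\]
for $x\in X'$. Apply Lemma \ref{lem:Orders} to the table $y(t)$, extended by zeros. The argument for $w''$ is the same.
\end{proof}

\begin{prop}\label{prop:Fractional}
Suppose that either
\begin{enumerate}
\item the greedy basis of some generic functional does not generate $\Z A$, or
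\item $A$ consists of $0/1$ vectors and is not weakly sweepable.
\end{enumerate}
Then there are $v\in\Z^A$, $a\in A$ and $\gamma\notin\Z$ such that $\hmu_a(xt^v)\asymp t^\gamma$ for all $x\in\R^A_{>0}$.
\end{prop}

\begin{proof}
We first make an observation. Let $z$ be a rational combination of independent vectors $b_1,\dots,b_j\in A$ that is not an integer combination of them. Then every nonempty open cone in $V^*$ contains a $w$ that is integral on $b_1,\dots,b_j$ but not on $z$. Indeed, take any functional with this property, and add a large integer multiple of a point of the cone that is integral on $A\cup\{z\}$.

(1) Let $a\in A$ lie outside the lattice generated by the greedy basis $B$. By the observation, we can choose $w$ with this greedy basis so that $w$ is integral on $B$ and $w(a)\notin\Z$. Let $v$ equal $w$ on $B$ and a large integer elsewhere. Lemma \ref{lem:Orders} gives the claim with $\gamma=w(a)$.

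(2) Choose a generic $w$ for which $L_{d-1}=\ker\ell$ is cutting. A \emph{crossing point} is a point where $L_{d-1}$ meets a segment $[a_+,a_-]$ with $a_\pm\in A$ and $\ell(a_+)>0>\ell(a_-)$. After a perturbation, a unique crossing point $z$ minimizes $w$. This point is rational. It is not integral, because it lies strictly between two $0/1$ vectors. By the observation we may assume, without changing $z$ or the order on $A$, that $w$ is integral on $b_1,\dots,b_{d-1}$ and that $\gamma=w(z)\notin\Z$. Note that $\gamma\geq s_d>s_{d-1}$.

Choose $\tau$ so that $w'=w+\tau\ell$ has the same minimum on $A\cap\{\ell>0\}$ as on $A\cap\{\ell<0\}$. Let these minima be attained at $a_+$ and $a_-$. Since $w'=w$ on $L_{d-1}$, the common minimum is the least value of $w$ at a crossing point. So it equals $\gamma$, and $z\in[a_+,a_-]$. The basis $b_1,\dots,b_{d-1},a_+$ is greedy for $w'$.

Let $v$ equal $w$ on $b_1,\dots,b_{d-1}$ and a large integer elsewhere. Write
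\[
z=\lambda_+a_++\lambda_-a_-=\sum_{j<d}\zeta_jb_j,\qquad\lambda_\pm>0.
\]
In the table $xt^v$, add $\lambda_\pm t^\gamma$ at $a_\pm$ and subtract $\zeta_jt^\gamma$ at each $b_j$ with $j<d$. This preserves $A(xt^v)$. As $\gamma>s_{d-1}$, the new table satisfies the hypotheses of Lemma \ref{lem:Orders} for $w'$. Hence $\hmu_{a_+}(xt^v)\asymp t^\gamma$.
\end{proof}

By homogeneity of $\hmu$, we may subtract the same integer from all exponents in either proposition. From now on we take all entries of $v$ to be negative.

\begin{thm}\label{thm:Negative}
If $A$ is not sweepable, there is a $\delta>0$ with the following property. For each rational map $R$, there are infinitely many positive integer tables $u$ at which $R$ is defined and $\dist(R(u),\hmu(u))\geq\delta\log u_+$.
\end{thm}

\begin{proof}
We may assume that no coordinate of $R$ is zero. By Proposition \ref{prop:Caps}(2), either Proposition \ref{prop:TwoOrders} or Proposition \ref{prop:Fractional}(1) applies. Take the resulting $v$. There are integers $j_a$ such that, for $x$ outside a hypersurface, $R(xt^v)$ is defined for small $t$ and $|R_a(xt^v)|\asymp t^{j_a}$.

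In the first case, fix $a$ with $w'(a)\neq w''(a)$. Then $j_a$ differs from one of these two numbers by at least $\delta_0=|w'(a)-w''(a)|/2$. In the second case, $|j_a-\gamma|$ is at least the distance $\delta_0$ from $\gamma$ to $\Z$. Every nonempty open cone contains integer points outside the hypersurface. So in both cases some positive integer vector $x$ satisfies
\[
\dist(R(xt^v),\hmu(xt^v))\geq\delta_0\log(1/t)-O(1).
\]
When $1/t$ is an integer, $xt^v$ is an integer table whose total has order $t^{-\|v\|}$. We may take $\delta=\delta_0/(2\|v\|)$, which does not depend on $R$.
\end{proof}

\section{The Face Formula for the MLE}\label{sec:Formula}

Throughout this section $A$ is sweepable. We first define the exponents in our formula and state the result. A face $H$ \emph{covers} a face $G$ if $G\subset H$ and $\dim\R H=\dim\R G+1$.

\begin{defn}\label{def:Exponents}
For a face $G\neq A$, let $\nu_G\in V^*$ be the functional that vanishes on $G$ and has minimum $1$ on $H\setminus G$ for every face $H$ covering $G$. Put $\nu_A=0$. For each face $F$, let
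\[
e_F=\sum_{G\supseteq F}(-1)^{\dim\R G-\dim\R F}\,\nu_G,
\]
where the sum runs over faces.
\end{defn}

Lemma \ref{lem:Nu} shows that $\nu_G$ exists, is unique and is integral on $A$. For example, $\nu_\emptyset=\mathbf 1$. The signs above form the M\"obius function of the face lattice \cite[Section 3.8]{stanley}. Hence $e_A=0$ and
\begin{equation}\label{eqn:Mobius}
\nu_G=\sum_{F\supseteq G}e_F.
\end{equation}

\begin{thm}\label{thm:Formula}
Let $A$ be sweepable, and define the rational map $\Phi$ by
\[
\Phi_a(u)=c_a\prod_{F\neq A}u(A\setminus F)^{e_F(a)},
\]
where $F$ runs over the proper faces, including $\emptyset$. There is a constant $C_0$ such that $\Phi(u)\in\Ccal_{A,c}$ and $\dist(\Phi(u),\hmu(u))\leq C_0$ for every admissible table $u$.
\end{thm}

For smooth polytopes only the facets and the empty face contribute. In that case the estimate is implicit in Guillemin's description of toric K\"ahler potentials near the boundary \cite{guillemin}. For doubly chordal bipartite graphs, $\Phi$ is the clique formula of \cite{cs}, as we show in Remark \ref{rmk:Clique}.

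\begin{ex}\label{ex:Octahedron}
Consider a $2\times2\times2$ table with structural zeros in two opposite corners. The six points of $A(S)$ form an octahedron, in which the three antipodal pairs $\{a,\bar a\}$ have the same sum. They satisfy the same linear relations as the points of Example \ref{ex:Hypersimplex} with $(k,h)=(4,2)$. So $A(S)$ is sweepable.

For a triangle $F$, the functional $e_F=\nu_F$ is the indicator of the opposite triangle. Edges have $e_F=0$. For a vertex $b$ we find $e_{\{b\}}=-\nu_{\{b\}}$, where $\nu_{\{b\}}$ is $2$ at $\bar b$ and $1$ at the four neighbors of $b$. Finally $e_\emptyset=3\cdot\mathbf 1$. Therefore
\[
\Phi_a(u)=\frac{u_+^3\prod_{F\ni a}u(F)}{(u_+-u_{\bar a})^2\prod_{b\neq a,\bar a}(u_+-u_b)},
\]
where $F$ runs over the four triangles containing $a$.

The MLE itself is not rational. Let $u_a=x$ and let all other entries be one. The four neighbors of $a$ have a common fitted value $y$, and
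\[
\hmu_a-\hmu_{\bar a}=x-1,\qquad\hmu_a\hmu_{\bar a}=y^2,\qquad\hmu_a+\hmu_{\bar a}+4y=x+5.
\]
These equations give $3y=x+5-\sqrt{x^2+x+7}$.
\end{ex}

We prove Theorem \ref{thm:Formula} with two lemmas about the vertices $q(G,w,s)$ of Lemma \ref{lem:OneVertex}.

\begin{lemma}\label{lem:Nu}
For each face $G\neq A$, the functional $\nu_G$ exists, is unique and is integral on $A$. If $(G,w,s)$ is full and $s'\geq s$, then
\[
q(G,w,s')=q(G,w,s)+(s'-s)\nu_G.
\]
\end{lemma}

\begin{proof}
Let $H$ cover $G$. Let $h$ be the functional on $\R H$ that vanishes on $G$, is positive on $H\setminus G$, and maps $\Z H$ onto $\Z$. Two functionals on $\R H$ that agree on $G$ differ by a multiple of $h$. Therefore:
\begin{itemize}
\item[$(*)$] a functional on $\R H$ is determined by its values on $G$ and its minimum on $H\setminus G$.
\end{itemize}
The faces covering $G$ span $V$, since they give the extreme rays of the pointed cone generated by $A$ in $V/\R G$. So $\nu_G$ is unique if it exists.

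Let $q=q(G,w,s)$. Add a multiple of $\ell_G$ to $w$ to make its minimum on $H\setminus G$ equal to $s$, and then add a large multiple of $\ell_H$. The result lies in $Q(G,w,s)$. As $q$ is the smallest element of this polyhedron, the minimum of $q$ on $H\setminus G$ is $s$.

We claim that this minimum is attained at a point where $h=1$. For small $\eta>0$, the functional $q+\ell_H+\eta\ell_G$ agrees with $w$ on $G$ and exceeds $s$ elsewhere on $A$. Its minimum on $A\setminus G$ is attained only at points of $H$ where $q=s$. Take a small generic perturbation of it, and let $j=\dim\R G$. By fullness, the perturbation has $F_j=G$. Its next greedy vector $b_{j+1}$ lies in $H$ and satisfies $q(b_{j+1})=s$. So $F_{j+1}=H$, and Proposition \ref{prop:Caps}(2) gives $\Z H=\Z G+\Z b_{j+1}$. Thus $h(b_{j+1})=1$, as claimed.

Since $h\geq1$ on $H\setminus G$, the functional $q+(s'-s)h$ has minimum $s'$ there. By $(*)$,
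\begin{equation}\label{eqn:Step}
q(G,w,s')=q(G,w,s)+(s'-s)h\quad\text{on }\R H.
\end{equation}
The functional $q(G,0,1)$ has the defining property of $\nu_G$. As $q(G,0,0)=0$, equation \eqref{eqn:Step} shows that $\nu_G=h$ on $\R H$. So the identity in the lemma holds on each $\R H$, and hence on $V$.

Finally, the cap $\{\nu_G\leq1\}$ contains $G$ and meets each $H\setminus G$. It therefore spans $V$, and by sweepability it generates $\Z A$. On this cap $\nu_G$ takes only the values $0$ and $1$. So $\nu_G$ is integral on $A$.
\end{proof}

The next lemma recovers a linear functional from its minima outside the faces.

\begin{lemma}\label{lem:Identity}
Every $w\in V^*$ satisfies
\[
w=\sum_{F\neq A}\Big(\min_{a\in A\setminus F}w(a)\Big)\,e_F.
\]
\end{lemma}

\begin{proof}
By continuity we may assume that $w$ is generic. Put $\lambda_0=s_1$, and $\lambda_i=s_{i+1}-s_i$ for $1\leq i<d$. Let $w_j=\sum_{i<j}\lambda_i\nu_{F_i}$. We show by induction on $j\geq1$ that $w_j=q(F_{j-1},w,s_j)$ and that $w_j=w$ on $L_j$.

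For $j=1$ the first assertion says that $q(\emptyset,w,s_1)=s_1\mathbf 1$, which is clear. Suppose that the first assertion holds for $j$. Then $w_j$ and $w$ agree on $F_{j-1}$, and both have minimum $s_j$ on $F_j\setminus F_{j-1}$. By $(*)$ they agree on $L_j$. If $j<d$, it follows that
\[
w_j\in Q(F_j,w,s_j)\subset Q(F_{j-1},w,s_j).
\]
Since $w_j$ is the smallest element of the larger set, we have $w_j=q(F_j,w,s_j)$. Lemma \ref{lem:Nu} now gives $w_{j+1}=q(F_j,w,s_{j+1})$, completing the induction. Taking $j=d$ yields $w=\sum_{i<d}\lambda_i\nu_{F_i}$.

Let $F\neq A$ be a face, and let $j$ be the largest index with $F_j\subset F$. Then $b_{j+1}\notin F$, while $w\geq s_{j+1}$ outside $F_j$. So
\[
\min_{A\setminus F}w=s_{j+1}=\sum_{i\,:\,F_i\subset F}\lambda_i.
\]
Multiply by $e_F$ and sum over $F$. By \eqref{eqn:Mobius}, the result is $\sum_{i<d}\lambda_i\nu_{F_i}=w$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:Formula}]
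Write $\hmu_a(u)=c_ae^{-w(a)}$, and let $F\neq A$ be a face. Birch's theorem gives $\sum_a\ell_F(a)u_a=\sum_a\ell_F(a)\hmu_a(u)$. The coefficients $\ell_F(a)$ are zero on $F$ and positive elsewhere. Hence, uniformly in $u$,
\begin{equation}\label{eqn:Mass}
u(A\setminus F)\asymp\sum_{a\notin F}\hmu_a(u)\asymp\exp\Big(-\min_{A\setminus F}w\Big).
\end{equation}
Now $\log(\Phi(u)/c)=\sum_{F\neq A}\log u(A\setminus F)\,e_F$ belongs to $V^*$, so $\Phi(u)\in\Ccal_{A,c}$. By \eqref{eqn:Mass} and Lemma \ref{lem:Identity}, this functional equals $-w+O(1)$.
\end{proof}

\section{Refining the Face Formula}\label{sec:Refine}

To pass from a bounded error to an arbitrarily small one, we follow a path with Newton's method. The number of steps must not depend on the data. This is ensured by the next result, which also identifies the log-linear models whose MLE is well conditioned in relative error. Stability in absolute error is studied by Straszak and Vishnoi \cite{sv}.

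\begin{thm}\label{thm:Lipschitz}
The map $\hmu$ is Lipschitz on $\R^A_{>0}$ for the metric $\dist$ if and only if $A$ is weakly sweepable.
\end{thm}

\begin{proof}
If $A$ is not weakly sweepable, take $x'\in X'$ and $x''\in X''$ in Proposition \ref{prop:TwoOrders}. The distance between $x't^v$ and $x''t^v$ is constant, but the distance between their fitted values is unbounded.

Now let $A$ be weakly sweepable. Fix $u$ and write $\mu=\hmu(u)=ce^{-w}$. Let $\theta\in V^*$ be the derivative of $\log\hmu(ue^{\tau\xi})$ at $\tau=0$, where $\|\xi\|\leq1$. It suffices to bound $\|\theta\|$ independently of $u$ and $\xi$. Differentiating $A\hmu=Au$ gives
\[
\sum_a\mu_a\theta(a)\,a=\sum_au_a\xi_a\,a.
\]
Take the greedy basis $b_1,\dots,b_d$ and the faces $F_j$ of a generic functional within distance one of $w$. Expand the right side as $\sum_jy_jb_j$. Only points outside $F_{j-1}$ contribute to $y_j$. Estimate \eqref{eqn:Mass} holds for every $A$, so
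\[
|y_j|=O\big(u(A\setminus F_{j-1})\big)=O(\mu_{b_j}).
\]
The constants are uniform because $A$ has finitely many bases. Thus $\theta=P_\mu f$, where $f$ equals $y_j/\mu_{b_j}=O(1)$ at $b_j$ and is zero elsewhere. Lemma \ref{lem:Circuit}(2) finishes the proof.
\end{proof}

Fix a basis $\beta_1,\dots,\beta_d$ of $\Z A$, and write $a=\sum_ia_i\beta_i$. Let $E(x)=1+x+x^2/2$, which is positive on $\R$. For $\mu\in\Ccal_{A,c}$ and admissible $u$, define the Newton step
\[
\Ncal_u(\mu)_a=\mu_a\prod_{i=1}^dE(\theta(\beta_i))^{a_i},\qquad\text{where }\theta=P_\mu(u/\mu-1).
\]
It is rational in $(u,\mu)$ and takes values in $\Ccal_{A,c}$.

\begin{lemma}\label{lem:Newton}
For every log-linear model there is a $\rho\in(0,1/2]$ with the following property. If $\dist(\mu,\hmu(u))\leq\rho$, then one application of $\Ncal_u$ brings the distance to $\hmu(u)$ down to at most $\rho/2$, and $j$ applications bring it down to at most $2^{-2^j}$.
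\end{lemma}

\begin{proof}
Write $\hmu(u)=\mu e^z$ with $z\in V^*$, and suppose that $\|z\|\leq1$. The functional $\theta$ depends on $u$ only through $Au=A\hmu(u)$. So by Lemma \ref{lem:Circuit}(2),
\[
\theta=P_\mu(e^z-1)=z+P_\mu(e^z-1-z)=z+O(\|z\|^2).
\]
Also $\log(\Ncal_u(\mu)/\mu)=\theta+O(\|\theta\|^2)$. Hence $\dist(\Ncal_u(\mu),\hmu(u))\leq C_1\|z\|^2$ for a constant $C_1\geq1$ independent of $u$ and $\mu$. Take $\rho=1/(2C_1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:Intro}]
The implications (2)$\Rightarrow$(3)$\Rightarrow$(4) are immediate, and (4)$\Rightarrow$(1) follows from Theorem \ref{thm:Negative}.

Assume (1). Let $C_0$ be as in Theorem \ref{thm:Formula}, let $L$ be a Lipschitz constant for $\hmu$, and fix an integer $M\geq2Le^{C_0}/\rho$. For admissible $u$ and $0\leq i\leq M$, put
\[
u^{(i)}=(1-i/M)\Phi(u)+(i/M)u.
\]
This table has the same fitted values as $(1-i/M)\Phi(u)+(i/M)\hmu(u)$. Consecutive tables of the latter form are at distance at most $e^{C_0}/M$. So
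\[
\dist\big(\hmu(u^{(i-1)}),\hmu(u^{(i)})\big)\leq\rho/2.
\]
Define $\mu^{(0)}=\Phi(u)=\hmu(u^{(0)})$ and $\mu^{(i)}=\Ncal_{u^{(i)}}(\mu^{(i-1)})$. By Lemma \ref{lem:Newton} and induction, $\dist(\mu^{(i)},\hmu(u^{(i)}))\leq\rho/2$ for all $i$. Now apply $\Ncal_u$ to $\mu^{(M)}$ a further $j$ times. The result is a rational function of $u$ that lies in $\Ccal_{A,c}$ and is within $2^{-2^j}$ of $\hmu(u)$. This proves (2). The construction uses $O(\log\log(1/\epsilon))$ arithmetic operations for $\epsilon\leq1/3$.
\end{proof}

\section{Two-Way Tables and Hierarchical Models}\label{sec:TwoWay}

We return to the setting of \cite{cs}, and identify the points of $A(S)$ with the edges of $G_S$. The linear relations among them are generated by the alternating sums around cycles. A basis is a spanning forest, and every edge expands in it with coefficients $0,\pm1$.

A bipartite graph that is not doubly chordal has an induced cycle of length at least six or an induced \emph{double square} \cite[Section 4]{cs}. The double square has the edges $11,12,21,22,23,32,33$. It is a hexagon with the single chord $22$.

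\begin{ex}\label{ex:DoubleSquare}
For the double square, consider the following table and its fitted values, where dots are structural zeros:
\[
u=\begin{bmatrix}1&0&\cdot\\0&0&1\\\cdot&1&N\end{bmatrix},\qquad
\hmu(u)=\begin{bmatrix}1-\alpha&\alpha&\cdot\\\alpha&1-\alpha-\beta&\beta\\\cdot&\beta&N+1-\beta\end{bmatrix}.
\]
The two complete $2\times2$ minors of $\hmu(u)$ vanish. This forces $\beta\to1$, $\hmu_{22}\sim1/N$ and $\alpha\sim N^{-1/2}$ as $N\to\infty$.
\end{ex}

The same behavior occurs for every graph that is not doubly chordal.

\begin{prop}\label{prop:Sqrt}
Suppose that $G_S$ is not doubly chordal bipartite. Then there are admissible tables $u^{(N)}$, with $N$ in one cell and fixed entries from $\{0,1\}$ in the others, such that $\hmu_a(u^{(N)})\asymp N^{-1/2}$ for some cell $a$.
\end{prop}

\begin{proof}
Let $D$ be the edge set of an induced double square or of an induced cycle of length at least six. It is a face, as shown by the functional that counts the endpoints of an edge outside this subgraph. Let $Z\subset D$ be the hexagon in the first case, and let $Z=D$ in the second. Choose three edges $e,a_+,a_-$ in the same perfect matching of $Z$. For the double square, take $e=33$, $a_+=12$ and $a_-=21$.

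Give $e$ the value $0$, give $a_\pm$ the value $3/2$, and give the other edges of $Z$ the value $1$. In the double square, give the chord the value $2$. All alternating sums around cycles in $D$ vanish, so these values come from some $w_0\in V^*$. If $D=S$, put $w=w_0$ and $Y=\emptyset$. Otherwise let $w$ be any vertex of $Q(D,w_0,1)$. The edges outside $D$ with $w=1$ then span $V/\R D$, and we choose a basis $Y$ of this quotient among them. In both cases $B=(Z\setminus\{a_-\})\cup Y$ is a basis of $V$.

The only edge of $B$ on which $w$ is not integral is $a_+$. Expansions in $B$ have coefficients $0,\pm1$. So $w$ takes values in $\frac12\Z$, and an edge with $w=1$ does not involve $a_+$. Since $w\geq1$ except at $e$, the basis $B$ is greedy for $w$.

Let $u^{(N)}$ be $N$ at $e$, one on $B\setminus\{e,a_+\}$, and zero elsewhere. Let $g$ be the alternating $\pm1$ vector on $Z$ with $g_{a_\pm}=1$, so that $Ag=0$. For $t=1/N$, the table $tu^{(N)}+t^{3/2}g$ satisfies the hypotheses of Lemma \ref{lem:Orders}. So $u^{(N)}$ is admissible and $\hmu_{a_+}(u^{(N)})\asymp N\cdot N^{-3/2}$.
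\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:TwoWay}]
The implication (1)$\Rightarrow$(2) is proved in \cite{cs}, and (2)$\Rightarrow$(3) is trivial. Suppose that (1) fails. For large $N$, the tables of Proposition \ref{prop:Sqrt} lie in a single piece of any given piecewise rational map $R$. So $R_a(u^{(N)})$ is eventually a rational function of $N$. It is either eventually nonpositive or of order $N^j$ with $j\in\Z$. Hence
\[
\dist\big(R(u^{(N)}),\hmu(u^{(N)})\big)\geq\tfrac12\log N-O(1).
\]
Since $u^{(N)}_+=N+O(1)$, condition (3) fails. This proves the equivalence of (1), (2) and (3).

Every spanning forest generates $\Z A(S)$. So by Proposition \ref{prop:Caps}(2) and Theorem \ref{thm:Lipschitz}, condition (4) holds exactly when $A(S)$ is sweepable. By Theorem \ref{thm:Intro}, sweepability follows from (2) and implies (3).

For the last statement, let $u$ be an admissible integer table with $u_+\geq2$. Estimate $\hmu_a(u)$ by $u_+^j$, where $u_+^{2j-1}\leq\hmu_a(u)^2<u_+^{2j+1}$. These conditions are semialgebraic, and by \eqref{eqn:Poly} only finitely many integers $j$ occur. So this estimator is piecewise rational, and it errs by a factor of at most $\sqrt{u_+}$.
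\end{proof}

\begin{rmk}\label{rmk:Clique}
If $G_S$ is doubly chordal bipartite, then $\Phi=\hmu$. Indeed, \cite[Theorem 5.4]{cs} writes $\hmu_a$ as a product of integer powers of sums $u(C)$. So $\Phi_a/\hmu_a=\prod_Cu(C)^{g_C}$, where $C$ runs over the nonempty subsets of $S$. By Theorem \ref{thm:Formula}, this ratio is bounded away from $0$ and $\infty$. Set $u=t$ on a subset $D$ and $u=1$ elsewhere, and let $t\to0$. We obtain $\sum_{C\subset D}g_C=0$ for every $D$, so all $g_C$ vanish.
\end{rmk}

Hierarchical models behave in the same way. Such a model is given by a simplicial complex whose vertices are variables, each with at least two levels. The vector $Au$ lists the marginal tables of the simplices. The model is \emph{decomposable} if the complex is the clique complex of a chordal graph, and then its MLE is rational \cite{lauritzen}. Geiger, Meek and Sturmfels \cite{gms} proved the converse for graphical models by passing to a face, and we use the same reduction.

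\begin{cor}\label{cor:Hierarchical}
A hierarchical model satisfies the conditions of Theorem \ref{thm:Intro} if and only if it is decomposable.
\end{cor}

\begin{proof}
A cap of a face $F$ is a cap of $A$, as one sees by adding a large multiple of $\ell_F$. So weak sweepability passes to faces. It suffices to find a face without this property when the model is not decomposable.

In that case some set of variables induces either the boundary of a simplex on at least three vertices, or a cycle of length at least four. Restrict these variables to two levels and all others to one. In the case of a cycle $X_1,\dots,X_j$, also impose $X_3=\dots=X_j$, which reduces it to the boundary of a triangle. Each restriction sets certain marginal entries to zero, so the remaining cells form a face.

The only linear relation on this face equates the sum of the even cells of a binary cube with the sum of the odd cells. Each sum has at least four terms. Give three even cells $e,a_+,a_-$ the values $0,3/2,3/2$, and give all other cells the value $1$. These values define a linear functional. Its cap at level $1$ spans a hyperplane with $a_+$ and $a_-$ on opposite sides. By Proposition \ref{prop:Caps}(1), the face is not weakly sweepable.
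\end{proof}

\section{Counting Arithmetic Operations}\label{sec:Cost}

A \emph{computation tree} takes $u$ as input. Each internal node either applies one of $+,-,\times,\div$ to inputs, real constants or earlier results, or branches on the sign of such a value. Each leaf outputs a vector of such values, and this counts as one step. Roots, logarithms and rounding are not available. We define $T(N,\epsilon)$ to be the least depth of a tree whose output is within distance $\epsilon$ of $\hmu(u)$ for every real $u\in[1,N]^A$.

The doubly logarithmic rates in Theorem \ref{thm:Cost} are modeled on Renegar's bounds for approximating the zeros of a polynomial \cite{renegar}, and counting degrees is the usual method for such lower bounds. The earlier sections decide which rate belongs to which model.

Restrict a tree of depth $T$ to a fixed polynomial curve $u(x)$, with $x$ in a compact interval. The tree has $O(3^T)$ nodes, and each node that is reached handles rational functions of $x$ of degree $O(2^T)$. Mark the zeros and poles of those that are not identically zero. We obtain an integer $D\geq2$ with $\log D=O(T)$ such that:
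\begin{itemize}
\item[$(\dagger)$] at most $D$ breakpoints divide the interval into open pieces, on each of which every output coordinate is a rational function of degree at most $D$.
\end{itemize}

\begin{lemma}\label{lem:LowerN}
If $A$ consists of $0/1$ vectors and is not sweepable, then $\log\log N=O(T(N,\epsilon))$.
\end{lemma}

\begin{proof}
Propositions \ref{prop:Caps}(2) and \ref{prop:Fractional} give a curve $u(x)=(x^{-v_b})_{b\in A}$ on which $\hmu_a\asymp x^{-\gamma}$ for $x\geq1$, with $\gamma\notin\Z$. It stays in $[1,N]^A$ for $1\leq x\leq N^{1/\|v\|}$. Apply $(\dagger)$ on this interval. Mark the breakpoints, and also the absolute values of all complex zeros and poles of the functions output in coordinate $a$. There are $O(D^2)$ marks. So some unmarked subinterval $(X,Y)$ satisfies $\log N=O(D^2\log(Y/X))$.

Suppose that $Y>4X$. Let $\zeta$ be a zero or pole of the output on $(X,Y)$, and let $2X\leq x\leq Y/2$. Then $|x-\zeta|$ is within a factor two of $x$ if $|\zeta|\leq X$, and within a factor two of $|\zeta|$ if $|\zeta|\geq Y$. So on this range the output is within a factor $2^{2D}$ of a constant multiple of $x^j$, for some $j\in\Z$. Comparing with $x^{-\gamma}$ at the two ends gives $|j+\gamma|\log(Y/4X)=O(D)$.

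Since $\gamma\notin\Z$, we get $\log(Y/X)=O(D)$, and this also holds if $Y\leq4X$. Hence $\log N=O(D^3)$, which proves the lemma.
\end{proof}

\begin{lemma}\label{lem:LowerEps}
If $\hmu$ is not rational, then $\log\log(1/\epsilon)=O(T(N,\epsilon))$.
\end{lemma}

\begin{proof}
Some coordinate $\hmu_a$ is not rational. It is analytic and semialgebraic on $\R^A_{>0}$, so it satisfies a polynomial equation that is irreducible over $\C$ and has degree $k\geq2$ in $\hmu_a$. By Bertini's irreducibility theorem \cite[Th\'eor\`eme 6.3]{jouanolou}, this equation stays irreducible over a general line. We can therefore choose a segment $u(x)$, $0\leq x\leq1$, in $[1,2]^A$ on which $P(x,\hmu_a(u(x)))=0$, where $P\in\C[x,y]$ is irreducible of degree $k$ in $y$.

The monodromy group of the $k$ roots of $P$ is transitive, so it contains an element without fixed points. Hence there is a closed path $\Gamma$ in $\C$, avoiding the zeros of the leading coefficient and the discriminant, along which no root returns to itself. We may take $\Gamma$ to be polygonal with no horizontal side. The translates $\Gamma+\sigma$ have the same properties for $\sigma$ in a small real interval $[0,\sigma_0]$. By compactness, there is an $\eta>0$ such that every continuous function $g$ on any of these translates has $|P(x,g(x))|\geq\eta$ somewhere. Otherwise the root nearest to $g(x)$ would be unique, would vary continuously, and would return to itself.

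By $(\dagger)$, the output in coordinate $a$ is a rational function $g$ of degree at most $D$ on an interval $J\subset[0,1]$ of length at least $1/(D+1)$. Normalize its denominator as
\[
q(x)=\prod_\zeta\frac{x-\zeta}{\max(1,|\zeta|)}.
\]
The polynomial $W(x)=q(x)^kP(x,g(x))$ has degree $O(D)$, and $|W|\leq2^{O(D)}\epsilon$ on $J$. Lagrange interpolation at equally spaced points of $J$ gives $|W|\leq D^{O(D)}\epsilon$ on a fixed disc containing all the translates.

The values of $\sigma$ for which $\Gamma+\sigma$ passes within distance $h$ of a given point form a set of measure $O(h)$. So some translate stays at distance at least a constant times $1/D$ from all zeros of $q$. On this translate $g$ is continuous and $|q|\geq D^{-O(D)}$. Therefore $\eta\leq D^{O(D)}\epsilon$. Thus $\log(1/\epsilon)=O(D\log D)$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:Cost}]
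The rational case is clear. If $A$ is sweepable and $\hmu$ is not rational, the upper bound was obtained in the proof of Theorem \ref{thm:Intro}, and the lower bound is Lemma \ref{lem:LowerEps}.

Suppose that $A$ is not sweepable. Then $\hmu$ is not rational, by Theorem \ref{thm:Intro}. Lemmas \ref{lem:LowerN} and \ref{lem:LowerEps} give the lower bound, because $\log\log(N/\epsilon)\asymp\log\log N+\log\log(1/\epsilon)$.

For the upper bound, write $\hmu_a(u)=c_a\prod_iy_i(u)^{a_i}$ with $y_i(u)>0$, in the lattice coordinates of Section \ref{sec:Refine}. The inequality $y_i(u)\geq\lambda$ is a fixed semialgebraic condition on $(u,\lambda)$, so it can be tested in $O(1)$ steps. By \eqref{eqn:Poly}, $|\log y_i(u)|=O(\log N)$. Bisection over a geometric progression of $O(\log N)$ constants $\lambda$ therefore locates each $\log y_i(u)$ to any fixed precision in $O(\log\log N)$ steps. This yields a point of $\Ccal_{A,c}$ within distance $\rho$ of $\hmu(u)$. By Lemma \ref{lem:Newton}, a further $O(\log\log(1/\epsilon))$ steps reduce the distance to $\epsilon$.
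\end{proof}

\end{document}
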